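\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Stable Transformers of Optimal Depth\\ under Key Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
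\maketitle

\begin{abstract}
Layer normalization can bound the hidden states of a Transformer, but the usual placements do not bound its gradients. Networks whose layers are all 1-Lipschitz do control gradients, and they were recently shown to approximate every 1-Lipschitz map. The known depth bound, however, is exponential in the dimension. We show that attention with normalized keys removes this cost. Such layers are 1-Lipschitz for all weights, and $D$ of them reproduce any $N$ examples of a 1-Lipschitz map on the unit ball up to error $\mathcal O(\sqrt{\log N/D})$, whatever the input and output dimensions. Uniform approximation in dimension $d$ therefore takes depth $\mathcal O(d\,\varepsilon^{-2}\log(1/\varepsilon))$, in place of $\mathcal O(\varepsilon^{-(d+2)})$. We prove that depth linear in $d$ is necessary for these layers, at any width and with any number of keys. The networks can also be trained. On arbitrary data, $\mathcal O(\varepsilon^{-8}\log N)$ gradient steps on a convex objective bring the training error within $\varepsilon$ of that of the best 1-Lipschitz map. Each step is a self-attention layer, so one fixed Transformer solves this regression problem in context while remaining 1-Lipschitz in its query.
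\end{abstract}

\section{Introduction}

A deep Transformer is useful only if signals pass through it in both directions without exploding. In practice this is arranged by layer normalization (LN), placed before each module (Pre-LN) or both before and after it (Peri-LN) \cite{xiong,kim}. Kan et al.\ \cite{kan} studied these placements through optimal control. For Peri-LN they proved that hidden states grow at most linearly with depth, and they bounded the propagation of input uncertainty up to an additive term proportional to depth. They also showed that the sensitivity of a block does not change when its activations are rescaled. This last property does not bound the sensitivity, nor its product over layers.

The strongest remedy is to make every layer 1-Lipschitz by construction \cite{anil,meunier}, in the spirit of stable architectures \cite{haber}. Perturbations and gradients then never grow, whatever training does. The question is what this guarantee costs. Goujon \cite{goujon} and Murari, Furuya and Sch\"onlieb \cite{murari} recently proved that networks with spectral-norm constraints approximate every 1-Lipschitz map between Euclidean spaces. The depth bound available for error $\varepsilon$ in dimension $d$ is $\mathcal O(\varepsilon^{-(d+2)})$; see \cite{murari} and the account in \cite{depth}. These theorems also do not say whether a good network can be found from data.

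We address both points with a different use of normalization. We normalize the \emph{keys} of an attention module and use the same vectors as values. We call this placement Key-LN. One inequality between the residual step and the softmax temperature then makes the layer 1-Lipschitz \cite{furuya}, and no spectral norm has to be controlled. Our results are the following.
\begin{itemize}
\item We construct an explicit Key-LN Transformer of depth $\mathcal O(\varepsilon^{-2}\log N)$ that fits any $N$ examples of a 1-Lipschitz map within $\varepsilon$ (Theorem~\ref{thm:main}). This gives universal approximation at depth linear in $d$, for every output dimension.
\item We prove a lower bound valid on every domain (Theorem~\ref{thm:lower}). On the unit ball and at fixed accuracy, the optimal depth is $\Theta(d)$. Spectrally constrained ReLU layers on a residual stream of the same width need depth $e^{\Omega(d)}$.
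\item We give a gradient method that trains these networks on arbitrary data, in a number of steps logarithmic in $N$. The result is nearly optimal among \emph{all} 1-Lipschitz maps (Theorem~\ref{thm:train}).
\item We deduce a bound on the excess test loss that contains no term growing with depth (Corollary~\ref{cor:gen}).
\end{itemize}
Related work is reviewed in Appendix~\ref{app:related}, and the remaining appendices contain the proofs.

\section{Background and Setup}

\paragraph{Notation}
Vectors and matrices are bold. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\Ball^d$ for the closed unit ball of $\R^d$. The covering number $\mathcal N(\Omega,\delta)$ is the least number of closed balls of radius $\delta$, centered in $\Omega$, that cover $\Omega$. Given inputs $\bx_1,\dots,\bx_N$ and labels $\by_1,\dots,\by_N$, we set
\[
\|G-\by\|_N^2=\frac1N\sum_{i=1}^N|G(\bx_i)-\by_i|^2 .
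\]
Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. An input may be one token or a whole vectorized sequence. In the latter case $|\cdot|$ is the Frobenius norm.

\paragraph{Peri-LN}
We scale RMSNorm so that ${\rm LN}(\bz)=\bz/|\bz|$. A Peri-LN sublayer adds $\Delta t\cdot{\rm LN}(f({\rm LN}(\bz)))$ to the hidden state $\bz$, so its velocity is bounded. Its sensitivity is not. For $f(\bz)={\rm diag}(t,1)\bz$ with $0<t\le1$, the derivative of the velocity at $\bz=(1,0)$ has norm $1/t$, although the weights are bounded.

\paragraph{Key-LN}
Let $\bz\in\R^w$ be a hidden state. It attends to keys $\bK=[\bk_1,\dots,\bk_M]$ with biases $\bb\in\R^M$. The keys are either trainable or computed from a prompt, and they do not depend on $\bz$. Each key is obtained by applying LN to a nonzero vector in $\R^{w+1}$ and deleting the last coordinate. The possible keys are thus exactly the points of $\Ball^w$. A \emph{Key-LN sublayer} is the map
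\begin{equation}\label{eq:layer}
T(\bz)=\bz+\Delta t\,\bK\,{\rm softmax}\big(\beta(\bb-\bK^\top\bz)\big),
\end{equation}
where the residual step $\Delta t\ge0$ and the inverse temperature $\beta>0$ obey
\begin{equation}\label{eq:step}
\beta\,\Delta t\le 2 .
\end{equation}

\paragraph{Key-LN Transformers}
A Key-LN Transformer of depth $D$ is a map
\begin{equation}\label{eq:net}
G=A_D\circ T_D\circ A_{D-1}\circ\cdots\circ T_1\circ A_0,
\end{equation}
where the $T_l$ are Key-LN sublayers and the $A_l$ are 1-Lipschitz affine maps. Its \emph{width} is the largest dimension of a hidden state. Our constructions take $A_1,\dots,A_{D-1}$ to be the identity. We allow general $A_l$ to make the lower bound stronger.

For comparison, the usual 1-Lipschitz residual sublayer \cite{meunier} is
\begin{equation}\label{eq:relu}
\bz\mapsto\bz-2\bW^\top{\rm ReLU}(\bW\bz+\bb),\qquad\|\bW\|_2\le1 .
\end{equation}

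\section{Forward and Backward Stability under Key-LN}

The sublayer \eqref{eq:layer} is a gradient step on a convex log-sum-exp potential. Furuya, Murari and Sch\"onlieb \cite{furuya} showed that such a step is 1-Lipschitz when it is small relative to the keys. Normalizing the keys turns their condition into \eqref{eq:step}, which involves no trainable weight.

\begin{proposition}[Stability for All Weights]\label{prop:stable}
Let $\bz_{l}=T_l(\bz_{l-1})$ for $l=1,\dots,D$, where the $T_l$ are Key-LN sublayers with step $\Delta t$. For all keys and biases:
\begin{enumerate}
\item $|\bz_D|\le|\bz_0|+D\Delta t$. For $p\ge1$ and any input distributions $\mu_0,\nu_0$, the terminal distributions satisfy
\[
W_p(\mu_D,\nu_D)\le W_p(\mu_0,\nu_0),
\]
where $W_p$ is the Wasserstein distance for $|\cdot|$.
\item Every Jacobian $\bJ_{i:j}=\partial\bz_j/\partial\bz_i$, $i\le j$, has $\|\bJ_{i:j}\|_2\le1$. The derivatives of $\bz_D$ with respect to $\bb$ and $\bK$ in layer $l$ have norms at most $2$ and $\Delta t+2|\bz_{l-1}|$.
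\end{enumerate}
If instead $\beta\Delta t>2$, there are weights and an input for which $\|\bJ_{0:D}\|_2=(\beta\Delta t-1)^D$.
\end{proposition}

Key-LN thus keeps the linear growth of Peri-LN. It also removes the additive term from the Wasserstein bound of \cite{kan} and controls the whole backward pass. In particular, every Key-LN Transformer is 1-Lipschitz. We now ask how many layers it needs to represent a given 1-Lipschitz map.

\section{Depth of Stable Transformers}

\subsection{An Explicit Control}\label{sec:construction}

Suppose that we want to send $\bx_j\in\Ball^d$ to $\bu_j\in\Ball^m$ for $j=1,\dots,N$. We let the hidden state of example $j$ follow the arc
\[
(\cos\omega\cdot\bx_j,\ \sin\omega\cdot\bu_j)\in\R^{d+m},\qquad 0\le\omega\le\pi/2 .
\]
The keys are the \emph{velocities} of these arcs. With suitable biases, each example gives its own key the highest score precisely when $|\bu_i-\bu_j|\le|\bx_i-\bx_j|$ for all $i,j$.

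To treat data that violate this condition, we also give each example an offset $s_j\in\R$. Fix $D\ge1$ and put
\[
h=\frac{\pi}{2D},\qquad\Delta t=2\sin\frac h2,\qquad\beta=\frac2{\Delta t}.
\]
In layer $l=1,\dots,D$, let $\omega_l=(l-\frac12)h$ and $a_l=\cos\frac h2\sin\omega_l\cos\omega_l$, and use the keys and biases
\begin{equation}\label{eq:keys}
\begin{split}
\bk_j^l&=(-\sin\omega_l\cdot\bx_j,\ \cos\omega_l\cdot\bu_j)\in\Ball^{d+m},\\
b_j^l&=\tfrac12a_l\big(|\bu_j|^2-|\bx_j|^2-s_j\big).
\end{split}
\end{equation}
An input $\bx$ enters as $\bz_0=(\bx,\mathbf 0)$. The output $G_{\bu,s}(\bx)$ consists of the last $m$ coordinates of $\bz_D$. This is a Key-LN Transformer of width $d+m$, and its layers share the same $N(d+m+1)$ parameters. Since $D\Delta t\le\pi/2$, its hidden states are bounded independently of depth.

We measure violations of the Lipschitz condition by
\begin{equation}\label{eq:slack}
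\begin{split}
c_{ij}&=|\bu_i-\bu_j|^2-|\bx_i-\bx_j|^2-s_i-s_j,\\
\sigma_i&=s_i+\tfrac12\max_{j}c_{ij}.
\end{split}
\end{equation}
Taking $j=i$ shows that $\sigma_i\ge0$. If the examples come from a 1-Lipschitz map and $s=0$, then every $\sigma_i$ is zero.

\begin{theorem}[Interpolation at Logarithmic Depth]\label{thm:main}
For all $\bx_j\in\Ball^d$, $\bu_j\in\Ball^m$ and $s_j\in\R$, the map $G_{\bu,s}:\R^d\to\Ball^m$ is 1-Lipschitz, and for every $i$,
\begin{equation}\label{eq:main}
|G_{\bu,s}(\bx_i)-\bu_i|^2\le\sigma_i+\frac{\pi^2(\log N+2)}{4D}.
\end{equation}
\end{theorem}

The bound involves neither dimension, and it requires no separation between the examples. The Lipschitz constant is at most one at every finite depth. Applying the theorem to a net gives uniform approximation.

\begin{corollary}[Universal Approximation]\label{cor:univ}
Let $\Omega\subseteq\Ball^d$, let $F:\Omega\to\Ball^m$ be 1-Lipschitz, and let $0<\varepsilon\le1$. There is a Key-LN Transformer $G$ of width $d+m$ and depth
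\begin{equation}\label{eq:upper}
D=\Big\lceil 23\,\varepsilon^{-2}\big(\log\mathcal N(\Omega,\varepsilon/3)+2\big)\Big\rceil
\end{equation}
with $\sup_\Omega|G-F|\le\varepsilon$. Here $\log\mathcal N(\Omega,\varepsilon/3)\le d\log(9/\varepsilon)$.
\end{corollary}

The restriction to values in $\Ball^m$ costs only an output bias. Indeed, by Kirszbraun's theorem every 1-Lipschitz $F$ extends to the origin, and its values then lie within distance one of $F(\mathbf 0)$.

Theorem~\ref{thm:main} also gives optimal certified robustness on a training set. Suppose that the least distance between inputs of different classes is $r\le\sqrt2$. Let $\bu_i$ be the one-hot label multiplied by $r/\sqrt2$, and let $s=0$. At depth $D\ge2.5\,\varepsilon^{-2}(\log N+2)$, every $\bx$ with $|\bx-\bx_i|<r/2-\varepsilon$ satisfies $|G_{\bu,s}(\bx)-\bu_i|<r/2$ and so receives the label of $\bx_i$. No classifier has a radius larger than $r/2$ at all examples.

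\subsection{Optimality of the Depth}

One might hope to trade depth for a wider hidden state or for more keys. The next theorem limits any such trade.

\begin{theorem}[Depth Lower Bound]\label{thm:lower}
Let $0<\varepsilon\le\frac14$, and let $\bx_1,\dots,\bx_N\in\Ball^d$ have pairwise distances at least $8\varepsilon$. Suppose that for every $\by\in\{\pm4\varepsilon\}^N$ some network \eqref{eq:net} of depth at most $D$, where $D\ge1$, satisfies $\|G-\by\|_N\le\varepsilon$.
\begin{enumerate}
\item If the networks are Key-LN Transformers, of any width and with any number of keys, then
\[
D\ge c\,\varepsilon\log(N/d^2).
\]
\item If they use the sublayers \eqref{eq:relu} instead, with any number of neurons and width at most $w$, where $w\ge d$, then
\[
D\ge\varepsilon N^{c}/w .
\]
\end{enumerate}
\end{theorem}

All these labelings extend to 1-Lipschitz functions with values in $[-1,1]$. A maximal separated subset of $\Omega$ has $N\ge\mathcal N(\Omega,8\varepsilon)$. The depth needed in Corollary~\ref{cor:univ} therefore lies between $c\,\varepsilon\log(\mathcal N(\Omega,8\varepsilon)/d^2)$ and \eqref{eq:upper}, so it is governed by the metric entropy of the domain.

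For the unit ball and fixed $\varepsilon\le\frac1{16}$ we may take $N\ge2^d$. \emph{The optimal depth of Key-LN Transformers is then $\Theta(d)$}, while ReLU networks of width polynomial in $d$ need depth $e^{\Omega(d)}$.

The second part is a standard entropy estimate, included for this comparison. The first part rests on \eqref{eq:step}. A sharp softmax can distinguish many examples but moves the hidden state very little. A flat softmax can move it far but stores little information.

\section{Training of Stable Transformers}

Now let $(\bx_i,\by_i)\in\Ball^d\times\Ball^m$ be arbitrary data, which no 1-Lipschitz map need fit. We train the parameters $(\bu_i,s_i)$ of $G_{\bu,s}$.

\paragraph{A Convex Objective}
By Theorem~\ref{thm:main}, the training error is small if $\bu_i$ is close to $\by_i$ and $\sigma_i$ is small on average. We replace the maximum in $\sigma_i$ by an exponential penalty and minimize
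\begin{equation}\label{eq:obj}
\Phi(\bu,s)=\frac1N\sum_{i=1}^N\Big(\varepsilon^2|\bu_i-\by_i|^2+s_i+\frac{Z_i}{2\alpha}\Big),
\end{equation}
where $Z_i=\sum_{j=1}^Ne^{\alpha c_{ij}}$. This function is convex. We take gradient steps on $N\Phi$, dividing the step of example $i$ by $1+Z_i$. With
\[
p_{ij}=\frac{e^{\alpha c_{ij}}}{1+Z_i},\qquad p_{i0}=\frac1{1+Z_i},
\]
the simultaneous update of all examples reads
\begin{equation}\label{eq:update}
\begin{split}
\bu_i&\leftarrow\bu_i+2\eta\Big(\varepsilon^2p_{i0}(\by_i-\bu_i)+\sum_{j=1}^Np_{ij}(\bu_j-\bu_i)\Big),\\
s_i&\leftarrow s_i+\eta\,(1-2p_{i0}).
\end{split}
\end{equation}

\begin{theorem}[Training to Global Optimality]\label{thm:train}
Let $0<\varepsilon\le1$, $\ell=\log N+2$, $\alpha=\ell/\varepsilon^4$ and $\eta=1/(76\alpha)$. Start from $\bu_i=\mathbf 0$ and $s_i=1$, and apply \eqref{eq:update} at least $8\cdot10^4\,\ell/\varepsilon^8$ times. Then for every $D\ge2.5\,\ell/\varepsilon^2$,
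\begin{equation}\label{eq:erm}
\|G_{\bu,s}-\by\|_N\le\min_{F}\|F-\by\|_N+3\varepsilon,
\end{equation}
where the minimum is over all 1-Lipschitz maps $F:\R^d\to\R^m$. The objective never increases, and every iterate defines a Key-LN Transformer.
\end{theorem}

The comparison class in \eqref{eq:erm} contains every 1-Lipschitz network of any architecture and size. Each step costs $\mathcal O(N^2(d+m))$ operations, and the number of steps does not depend on $d$ or $m$.

\paragraph{Training in Context}
The update \eqref{eq:update} is itself a Transformer block. Store $(\bx_j,\by_j,\bu_j,s_j,q_j,1)$ in token $j$ of a prompt, where $q_j=|\bu_j|^2-|\bx_j|^2-s_j$. Then
\[
c_{ij}=q_i+q_j+2\ip{\bx_i}{\bx_j}-2\ip{\bu_i}{\bu_j}
\]
is bilinear in tokens $i$ and $j$. The $p_{ij}$ are therefore the weights of one softmax self-attention head with a sink of score zero. Given the head output $\sum_{j\ge1}p_{ij}(\bu_j,1)$, the rest of \eqref{eq:update} is a tokenwise polynomial map. The keys and biases \eqref{eq:keys} are linear in the resulting tokens.

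Hence a single Transformer with polynomial feedforward maps, width $\mathcal O(d+m)$ and depth $\mathcal O(\varepsilon^{-8}\ell)$ achieves \eqref{eq:erm} for every prompt of $N$ examples. Its weights do not depend on the data. Since the prompt does not attend to the query, the output is 1-Lipschitz in the query even if the examples are chosen adversarially.

\paragraph{Bounds on Generalization}
The Lipschitz bound transfers \eqref{eq:erm} to the test loss $\mathcal R(F)=\E|F(\bx)-\by|^2$.

\begin{corollary}\label{cor:gen}
Let the data be drawn independently from a distribution on $\Omega\times\Ball^m$, with $\Omega\subseteq\Ball^d$. For every $\delta>0$, the network of Theorem~\ref{thm:train} satisfies
\[
\E\,\mathcal R(G_{\bu,s})\le\inf_F\mathcal R(F)+15\varepsilon+8\delta+3\sqrt{\frac{\mathcal N(\Omega,\delta)}N},
\]
where the infimum is over all 1-Lipschitz maps.
\end{corollary}

\section{Discussion}

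With normalized keys and the step rule \eqref{eq:step}, forward and backward stability hold for all weights. We have shown that this guarantee is compatible with approximating every 1-Lipschitz map at depth linear in the dimension, and with finding a nearly optimal network in logarithmically many steps.

The results have limits. Stability concerns the state that supplies the query, so it does not cover self-attention whose keys depend on the perturbed input. Uniform approximation on the full ball still uses exponentially many keys, as the size of the function class requires. Theorem~\ref{thm:train} concerns the objective \eqref{eq:obj} and makes no claim about backpropagation on the end-to-end loss. Finally, the depth is shown to be optimal only at fixed accuracy. The correct dependence on $\varepsilon$ is open, and we have not tested the construction numerically.

\onecolumn
\appendices

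\section{Related Work}\label{app:related}

Scalar Lipschitz functions can be approximated by sorting networks under mixed norm constraints \cite{anil}, even at bounded depth \cite{cohen}. Those layers are not 1-Lipschitz in the Euclidean norm, and treating $m$ outputs separately certifies only the constant $\sqrt m$. The Euclidean, vector-valued problem was solved in \cite{goujon,murari}, and its depth is studied in \cite{depth}. Universality of 1-Lipschitz architectures is thus known. To our knowledge, the depth bounds for attention and the training guarantee given here are new.

The closest work on Transformers is \cite{furuya}. The sublayer \eqref{eq:layer} is theirs, with the biases playing the role of the weights of their context measure, and so is the observation that it is 1-Lipschitz. Their approximation theorem concerns scalar outputs, uses ReLU layers, and leaves the input and output maps unconstrained, so the Lipschitz bound is imposed on the class separately. Normalized keys appear in \cite{henry}, and attention to trainable memory in \cite{sukh}. Universality through prompting \cite{petrov} and optimization in context \cite{bai} have been studied without a layerwise Lipschitz guarantee.

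Our construction combines three classical ideas. The arcs of Section~\ref{sec:construction} are a form of Alexander's continuous contraction in a larger space \cite{alexander}. The maximum of the attention scores is, up to a linear change of variables, a Fitzpatrick function \cite{fitz}. Reich and Simons \cite{reich} used such functions to prove Kirszbraun's theorem, and an extension formula that requires a convex envelope is given in \cite{azagra}. Replacing the maximum by a softmax is entropic smoothing \cite{nesterov}. Our observation is that the contraction is a subgradient flow of these functions, which stable attention layers can follow.

Vector-valued Lipschitz regression was treated with multiplicative weights in \cite{zaichyk}. Our objective \eqref{eq:obj} is modeled on the dual of entropic optimal transport, for which logarithmic iteration counts are known \cite{awr}. The lower bound uses Maurey's sampling argument layer by layer, as in \cite{bft}.

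\section{Stability of Key-LN Sublayers}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\bp$ be the softmax vector in \eqref{eq:layer}, and let $\bC={\rm diag}(\bp)-\bp\bp^\top$. The velocity $\bK\bp$ lies in the unit ball, which gives the bound on $|\bz_D|$. Differentiation gives
\[
\nabla T(\bz)=\mathbf I-\beta\Delta t\,\bK\bC\bK^\top .
\]
The matrix $\bK\bC\bK^\top$ is the covariance of a random vector in the unit ball, so its eigenvalues lie in $[0,1]$. By \eqref{eq:step}, $\|\nabla T\|_2\le1$. This bounds $\bJ_{i:j}$. Pushing forward any coupling of $\mu_0$ and $\nu_0$ gives the Wasserstein bound.

Perturbations $\delta\bb$ and $\delta\bK$ change $T(\bz)$ to first order by
\[
\Delta t\,\delta\bK\,\bp+\beta\Delta t\,\bK\bC\,(\delta\bb-\delta\bK^\top\bz).
\]
Since $\|\bK\bC\|_2\le\|\bK\bC^{1/2}\|_2\|\bC^{1/2}\|_2\le1$, this vector has norm at most $2|\delta\bb|+(\Delta t+2|\bz|)\|\delta\bK\|_F$. Later layers do not increase it.

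Finally, take the two keys $\pm\be$ for a unit vector $\be$, with zero biases. Then $T(\bz)=\bz-\Delta t\tanh(\beta\ip{\be}{\bz})\be$ fixes the origin. Its Jacobian there has eigenvalue $1-\beta\Delta t$ along $\be$ and is the identity on the orthogonal complement.
\end{proof}

\section{Interpolation at Logarithmic Depth}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The keys \eqref{eq:keys} lie in the unit ball and $\beta\Delta t=2$, so $G_{\bu,s}$ is 1-Lipschitz by Proposition~\ref{prop:stable}. Layer $l$ adds to the last $m$ coordinates a convex combination of the $\bu_j$, multiplied by
\[
\Delta t\cos\omega_l=\sin(lh)-\sin((l-1)h)\ge0 .
\]
These factors sum to one, so the output lies in $\Ball^m$.

Fix $i$. Let $\bz_l$ be the hidden states of the input $\bx_i$, and define
\[
\br_l=(\cos(lh)\,\bx_i,\ \sin(lh)\,\bu_i),\qquad\be_l=\bz_l-\br_l .
\]
Then $\be_0=\mathbf 0$ and $\br_D=(\mathbf 0,\bu_i)$, so it suffices to bound $|\be_D|^2$. Consider layer $l$, and drop the index $l$ from $\bk_j^l$, $b_j^l$, $a_l$ and $\omega_l$. The addition formulas give
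\begin{equation}\label{eq:arc}
\br_l-\br_{l-1}=\Delta t\,\bk_i,\qquad
\bar\br:=\tfrac12(\br_l+\br_{l-1})=\cos\tfrac h2\,(\cos\omega\cdot\bx_i,\ \sin\omega\cdot\bu_i).
\end{equation}
Write $L_j(\bz)=b_j-\ip{\bk_j}{\bz}$ for the score of key $j$.

\textbf{Step 1 (Scores on the arc).}
By \eqref{eq:arc}, $\ip{\bk_j}{\bar\br}=a(\ip{\bu_i}{\bu_j}-\ip{\bx_i}{\bx_j})$. Substituting the biases and using $a\ge0$, we obtain for every $j$
\begin{equation}\label{eq:scores}
L_j(\bar\br)-L_i(\bar\br)=\frac a2\Big(|\bu_i-\bu_j|^2-|\bx_i-\bx_j|^2+s_i-s_j\Big)
=a\Big(s_i+\frac{c_{ij}}2\Big)\le a\sigma_i .
\end{equation}

\textbf{Step 2 (Scores at the hidden state).}
Let $\bp$ be the softmax vector at $\bz_{l-1}$, and let $\bar\bk=\sum_jp_j\bk_j$. The entropy of $\bp$ is at most $\log N$, so
\begin{equation}\label{eq:gibbs}
\sum_jp_jL_j(\bz_{l-1})=\frac1\beta\log\sum_je^{\beta L_j(\bz_{l-1})}+\frac1\beta\sum_jp_j\log p_j
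\ge L_i(\bz_{l-1})-\frac{\log N}\beta .
\end{equation}
With $\bp$ held fixed, the affine function $\sum_jp_jL_j-L_i$ has gradient $-(\bar\bk-\bk_i)$. It is at most $a\sigma_i$ at $\bar\br$ by \eqref{eq:scores}, and at least $-\beta^{-1}\log N$ at $\bz_{l-1}$ by \eqref{eq:gibbs}. Subtracting the two values gives
\begin{equation}\label{eq:mono}
\ip{\bar\bk-\bk_i}{\bz_{l-1}-\bar\br}\le a\sigma_i+\frac{\log N}\beta .
\end{equation}

\textbf{Step 3 (Growth of the error).}
By \eqref{eq:layer} and \eqref{eq:arc},
\[
\be_l=\be_{l-1}+\Delta t(\bar\bk-\bk_i),\qquad\be_{l-1}=\bz_{l-1}-\bar\br+\tfrac12\Delta t\,\bk_i .
\]
Expanding the square, we find
\begin{align*}
|\be_l|^2-|\be_{l-1}|^2
&=2\Delta t\ip{\bar\bk-\bk_i}{\bz_{l-1}-\bar\br}+\Delta t^2\ip{\bar\bk}{\bar\bk-\bk_i}\\
&\le2\Delta t\,a_l\,\sigma_i+\Delta t^2(\log N+2),
\end{align*}
where we used \eqref{eq:mono}, $\beta=2/\Delta t$ and $|\bar\bk|,|\bk_i|\le1$. Now
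\[
2\Delta t\,a_l=\sin h\,\sin(2\omega_l)=\sin^2(lh)-\sin^2((l-1)h),
\]
and these terms sum to one over $l$. Since $D\Delta t^2\le Dh^2=\pi^2/(4D)$, summation proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
Let $\bx_1,\dots,\bx_N$ be a smallest $\varepsilon/3$-net in $\Omega$. Take $\bu_j=F(\bx_j)$ and $s_j=0$, so that $\sigma_i=0$. Because $9\pi^2/4<23$, Theorem~\ref{thm:main} gives error at most $\varepsilon/3$ on the net. Both maps are 1-Lipschitz, so the error on $\Omega$ is at most $\varepsilon$. Comparing volumes shows that a maximal $\varepsilon/3$-separated subset of $\Omega$ has at most $(9/\varepsilon)^d$ points.
\end{proof}

\section{Lower Bounds on the Depth}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Adding identity sublayers, we may assume that all networks have depth $D$. We use $\|\cdot\|_N$ also for the root mean square norm of an $N$-tuple of hidden states.

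\textbf{Step 1 (Reduction to a covering bound).}
Subtract from each hidden state the corresponding hidden state of the input $\mathbf 0$. The resulting \emph{centered} network computes $G-G(\mathbf 0)$. Its layers are 1-Lipschitz and fix the origin. Hence the $A_l$ become linear, and all hidden states of the $\bx_i$ lie in the unit ball.

Suppose that the centered networks admit an $\varepsilon/2$-net for $\|\cdot\|_N$ with at most $e^H$ elements. If $G$ fits a labeling $\by$, then $|G(\mathbf 0)|\le1+5\varepsilon\le3$. Rounding this constant to a grid of spacing $\varepsilon$, we obtain a fixed set of at most $7e^H/\varepsilon$ vectors in $\R^N$ such that every labeling is within $2\varepsilon$ of one of them. A vector within $2\varepsilon$ of $\by$ has the sign of $\by$ in at least $3N/4$ coordinates. By Hoeffding's inequality, each vector therefore accounts for a fraction at most $e^{-N/8}$ of the labelings. Consequently,
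\begin{equation}\label{eq:count}
N/8\le H+\log(7/\varepsilon).
\end{equation}

\textbf{Step 2 (Removing sharp layers).}
We turn to the first part of the theorem. Put $\delta=\varepsilon/(4D)$ and $B=4/\delta$. A centered Key-LN sublayer moves every point by at most $2\Delta t\le4/\beta$. If $\beta>B$, we replace it by the identity, with error at most $\delta$.

\textbf{Step 3 (Compressing the other layers).}
Let $\beta\le B$, and draw a random key $\bk$ according to the softmax weights at the hidden state of the input $\mathbf 0$. With $\tau=\beta\Delta t\in[0,2]$ and $g=(e^{-\beta\ip{\bk}{\bz}}-1)/\beta$, the centered sublayer is
\begin{equation}\label{eq:centered}
\bz\mapsto\bz+\Delta t\left(\frac{\E[\bk e^{-\beta\ip{\bk}{\bz}}]}{\E[e^{-\beta\ip{\bk}{\bz}}]}-\E[\bk]\right)
=\bz+\tau\,\frac{\E[\bk g]-\E[\bk]\,\E[g]}{1+\beta\,\E[g]} .
\end{equation}
For $|\bz|\le1$ we have $|g|\le e^B$. Whatever the law of $\bk$ in the unit ball, the last numerator has norm at most $2e^B$ and the denominator is at least $e^{-B}$.

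Replace the law of $\bk$ by the empirical law of $M$ independent samples. Let $\xi(\bz)$ be the sum of the norms of the resulting errors in $\E[\bk g]$, $\E[\bk]$ and $\E[g]$. Then $\E\,\xi(\bz)^2\le9e^{2B}/M$, in any dimension. The numerator changes by at most $e^B\xi$ and the denominator by at most $B\xi$. Thus \eqref{eq:centered} changes by at most
\[
2\big(e^{2B}+2Be^{3B}\big)\xi\le6e^{4B}\xi .
\]
Take $M=\lceil(18e^{5B}/\delta)^2\rceil$ and average over the $N$ hidden states that enter this layer in the original network. Some sample then gives error at most $\delta$ in $\|\cdot\|_N$.

All the new layers are again 1-Lipschitz and fix the origin. The errors of Steps 2 and 3 therefore add, and the output changes by at most $D\delta=\varepsilon/4$.

\textbf{Step 4 (Counting).}
A new layer moves points only within the span of its $M$ keys. By induction, the hidden states and keys of layer $l$ lie in a subspace of dimension at most $d+lM$. After isometric changes of coordinates, the network has width $w_0=d+DM\le de^{CB}$. It is specified by $D+1$ matrices of spectral norm at most one, by $DM$ keys in $\Ball^{w_0}$, and by $D$ pairs $(\beta,\tau)\in(0,B]\times[0,2]$.

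Round each of these to a $\zeta$-net of the set in which it lies, using the spectral norm for matrices. The rounded layers remain 1-Lipschitz and fix the origin. For $|\bz|\le1$, the function $g$ is $e^B$-Lipschitz in $\bk$ and in $\beta$, so by \eqref{eq:centered} each layer changes by at most $e^{CB}\zeta$. Since $D\le B$ and $1/\varepsilon\le B$, a choice $\zeta=e^{-CB}$ makes the total rounding error at most $\varepsilon/4$.

The unit ball of an $n$-dimensional normed space has a $\zeta$-net with at most $(3/\zeta)^n$ elements. Hence we may take
\[
H\le(D+1)(w_0^2+Mw_0+2)\log(3B/\zeta)\le d^2e^{CB}.
\]
Since $B=16D/\varepsilon$, \eqref{eq:count} gives $N\le d^2e^{CD/\varepsilon}$. This proves the first part.

\textbf{Step 5 (ReLU sublayers).}
On the unit ball, a centered sublayer \eqref{eq:relu} has the form
\[
\bz\mapsto\bz-2\|\bW\|_F^2\;\E\Big[\bv\big({\rm ReLU}(\ip{\bv}{\bz}+t)-{\rm ReLU}(t)\big)\Big].
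\]
Here $\bv$ is a normalized row of $\bW$, drawn with probability proportional to the squared norm of the row, and $t$ is its rescaled bias after centering. We may clip $t$ to $[-1,1]$ without changing the map. The integrand has norm at most one, and $\|\bW\|_F^2\le w$.

Put $\delta=\varepsilon/(4D+2)$. On any $N$-tuple in the unit ball, some average of $\lceil(4w/\delta)^2\rceil$ samples has error at most $\delta/2$. Rounding $\bv$, $t$ and $\|\bW\|_F^2$ to precision $c\delta/w$ costs another $\delta/2$. So there is a fixed family of $\exp((w/\delta)^C)$ maps that contains a $\delta$-approximation of every sublayer on every tuple. A $\delta$-net gives the same for the linear maps.

Now proceed layer by layer. Approximate the true layer on the current approximate hidden states, and project the result onto the unit ball. The true layers are 1-Lipschitz and preserve this ball, so the $2D+1$ errors add up to at most $\varepsilon/2$. Thus $H\le(wD/\varepsilon)^C$, and \eqref{eq:count} gives $N\le(wD/\varepsilon)^C$.
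\end{proof}

\section{Convergence of Training}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Each $c_{ij}$ is convex in $(\bu,s)$, hence so is $\Phi$. Because $c_{ij}=c_{ji}$, the gradient of $N\Phi$ with respect to $(\bu_i,s_i)$ is
\[
\bg_i=\Big(2\varepsilon^2(\bu_i-\by_i)+2\sum_je^{\alpha c_{ij}}(\bu_i-\bu_j),\ \ 1-Z_i\Big).
\]
The update \eqref{eq:update} adds $\bv_i=(\bv_i^u,v_i^s)=-\eta\,\bg_i/(1+Z_i)$. Note that $\alpha\ge\max\{2,\log N\}$. At initialization $Z_i\le Ne^{-2\alpha}\le1$, so $\Phi\le3$.

\textbf{Step 1 (Bounded iterates).}
Each new $\bu_i$ is a convex combination of $\by_i$ and the old $\bu_j$. It therefore stays in $\Ball^m$, and every iterate defines a Key-LN Transformer. Moreover, $|\bv_i^u|\le4\eta$ and $|v_i^s|\le\eta$.

We claim that $-\eta\le s_i\le6$ throughout. The sign of $v_i^s$ is that of $Z_i-1$. If $s_i\le0$, then $Z_i\ge e^{-2\alpha s_i}\ge1$, so $s_i$ does not decrease. This proves the lower bound. If $s_i\ge5+\eta$, then $c_{ij}\le-1$ for all $j$, so $Z_i\le1$ and $s_i$ does not increase. This proves the upper bound.

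\textbf{Step 2 (Descent).}
Parametrize the segment from one iterate to the next by $[0,1]$, and denote derivatives along it by dots. The $\bu_i$ remain in the unit ball on this segment, so
\[
|\dot c_{ij}|\le4|\bv_i^u|+|v_i^s|+4|\bv_j^u|+|v_j^s| .
\]
It follows that
\[
|\dot c_{ij}|\le34\eta,\qquad\dot c_{ij}^2\le34(|\bv_i|^2+|\bv_j|^2).
\]
Also $\ddot c_{ij}=2|\bv_i^u-\bv_j^u|^2\le4(|\bv_i|^2+|\bv_j|^2)$. Since $34\alpha\eta<\log2$, each $e^{\alpha c_{ij}}$ at most doubles on the segment. With $Z_i$ evaluated at its starting point,
\begin{align*}
N\ddot\Phi&=2\varepsilon^2\sum_i|\bv_i^u|^2+\frac12\sum_{i,j}e^{\alpha c_{ij}}\big(\alpha\dot c_{ij}^2+\ddot c_{ij}\big)\\
&\le2\sum_i|\bv_i|^2+(68\alpha+8)\sum_iZ_i|\bv_i|^2\le\frac1\eta\sum_i(1+Z_i)|\bv_i|^2 .
\end{align*}
By Taylor's formula, the step decreases $\Phi$ by at least $\eta\Gamma/2$, where
\[
\Gamma=\frac1N\sum_i\frac{|\bg_i|^2}{1+Z_i}.
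\]

\textbf{Step 3 (Comparison with the best map).}
Let $F$ attain the minimum in \eqref{eq:erm}, and put $E_*=\|F-\by\|_N^2\le1$. Projection onto $\Ball^m$ increases neither the error nor the Lipschitz constant, so we may assume that $F$ takes values in $\Ball^m$. The minimum then exists by the Arzel\`a--Ascoli theorem. At the point $\bu_i^*=F(\bx_i)$, $s_i^*=(\log N)/(2\alpha)$, we have $Z_i\le1$. The value $\Phi_*$ there satisfies
\begin{equation}\label{eq:comp}
0\le\Phi_*\le\varepsilon^2E_*+\frac{\log N+1}{2\alpha}\le\varepsilon^2E_*+\frac{\varepsilon^4}2 .
\end{equation}

Let $\Delta_t$ be the value of $\Phi-\Phi_*$ after $t$ steps. It is nonincreasing and at most $3$. By Step 1, each $(\bu_i,s_i)$ is within distance $7$ of $(\bu_i^*,s_i^*)$. Also
\[
\frac{|\bg_i|^2}{1+Z_i}\ge\frac{(1-Z_i)^2}{1+Z_i}\ge(1+Z_i)-4 .
\]
Convexity and the Cauchy--Schwarz inequality now give
\[
\Delta_t\le\frac7N\sum_i|\bg_i|\le7\Big(\Gamma\cdot\frac1N\sum_i(1+Z_i)\Big)^{1/2}\le7\sqrt{\Gamma(\Gamma+4)} .
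\]
When $\Delta_t>0$, this implies $\Gamma\ge\Delta_t^2/245$ if $\Gamma\le1$. The same inequality holds if $\Gamma>1$, because $\Delta_t\le3$. By Step 2,
\[
\Delta_{t+1}\le\Delta_t-\eta\Delta_t^2/490 .
\]
So $1/\Delta_t$ increases by at least $\eta/490$ per step as long as $\Delta_t$ remains positive. In all cases $\Delta_t\le490/(\eta t)=37240\,\alpha/t$, which is at most $\varepsilon^4/2$ after the stated number of steps. With \eqref{eq:comp}, the final iterate satisfies
\begin{equation}\label{eq:final}
\Phi\le\varepsilon^2E_*+\varepsilon^4 .
\end{equation}

\textbf{Step 4 (From the objective to the network).}
Since $\alpha c_{ij}\le\log Z_i\le Z_i$, we have $0\le\sigma_i\le s_i+Z_i/(2\alpha)$. Hence \eqref{eq:final} implies
\[
\frac1N\sum_i|\bu_i-\by_i|^2\le E_*+\varepsilon^2,\qquad\frac1N\sum_i\sigma_i\le2\varepsilon^2 .
\]
Because $\pi^2/4<2.5$, Theorem~\ref{thm:main} gives $\|G_{\bu,s}-\bu\|_N^2\le3\varepsilon^2$. By the triangle inequality,
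\[
\|G_{\bu,s}-\by\|_N\le\sqrt{E_*}+(1+\sqrt3)\,\varepsilon\le\sqrt{E_*}+3\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Squaring \eqref{eq:erm} and using $E_*\le1$ gives $\|G_{\bu,s}-\by\|_N^2\le E_*+15\varepsilon$. Moreover, $\E E_*\le\inf_F\mathcal R(F)$. It remains to compare the training and test losses of $G=G_{\bu,s}$.

Partition $\Omega$ into $\mathcal N(\Omega,\delta)$ cells, each within distance $\delta$ of a fixed center. Replace $G$ on each cell by its value at the center. Since $G$ is 1-Lipschitz with values in $\Ball^m$, each of the two losses changes by at most $4\delta$.

For a cell $Q$, let $\pi_Q=\mathbb P(\bx\in Q)$ and $\mathbf m_Q=\E[\by\,1_{\bx\in Q}]$, and denote their empirical versions by hats. For the piecewise constant map, the test loss exceeds the training loss by at most
\[
\Big(\E|\by|^2-\frac1N\sum_i|\by_i|^2\Big)+\sum_Q\big(|\hat\pi_Q-\pi_Q|+2|\hat{\mathbf m}_Q-\mathbf m_Q|\big).
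\]
The first term has mean zero. The second has mean at most $3\sum_Q\sqrt{\pi_Q/N}\le3\sqrt{\mathcal N(\Omega,\delta)/N}$.
\end{proof}

\end{document}
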